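# UNIQUE COMPLETION IN MULTI-MODE DEEP MATRIX AND TENSOR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-mode deep factorization writes a matrix or tensor as a Tucker product whose factors are generated by neural networks from unknown latent vectors. Its existing guarantees bound a generalization error and do not say which entries determine the data. This paper answers that question for bias-free tanh networks with generic parameters. For every observation pattern that is spread widely enough to account for the shared weights, the completion is unique if and only if the pattern is connected and every nonempty set of slices contains more observed entries than latent variables. The same entries then determine the core, the weights, and the latent vectors, up to the evident symmetries. The corresponding counting rule is false for low-rank models. As a consequence, a large equal-sided model with $P$ degrees of freedom is determined by $P+1$ explicit entries. We also obtain sharp thresholds for random sampling and for the uniqueness of a fully observed factorization.

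## 1 INTRODUCTION

A matrix or tensor of low rank can often be recovered from a small part of its entries. Fan (2022) proposed to reduce this part further by letting each Tucker factor be the output of a neural network with a few latent inputs. For a large $n\times n$ matrix of rank $m$, with $d$ latent variables per row and per column, the number of unknowns falls from about $2nm$ to about $2nd$. The guarantees proved there are error bounds that remain positive for noiseless data.

Which sets of entries actually determine the missing ones? Do they also determine the factors, which are plotted and interpreted in applications? These questions look harder than their low-rank counterparts, because neither the networks nor their inputs are known. We show that both can be decided by counting.

**Notation** A *network* with widths $d=h_0,h_1,\dots,h_L=m$ is a map
$$f(z)=g(W_L\,g(\cdots g(W_1z)\cdots)),\qquad g=\tanh,\quad W_l\in\mathbb R^{h_l\times h_{l-1}},$$
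applied to matrices column by column. This is the form written down by Fan (2022), with the activation used in the experiments there. We always assume $L\ge1$ and $h_l>d\ge1$ for $1\le l\le L$.

A *slice* of an order-$k$ tensor is obtained by fixing one index, so the slices of a matrix are its rows and columns. $V_j$ is the set of the $n_j$ slices of mode $j$, and $V=V_1\sqcup\dots\sqcup V_k$. A position $\omega=(\omega_1,\dots,\omega_k)$ lies in one slice of each mode. For a set $\Omega$ of observed positions and $T\subseteq V$, $N(T)$ is the number of observed positions that meet $T$. A *matching* is a set of positions no two of which share a slice, and $\mu(T)$ is the largest size of a matching in $\Omega$ that avoids $T$.

**Low-rank matrix completion** Singer & Cucuringu (2010) and Király et al. (2015) related the completability of generic low-rank matrices to rigidity theory. Rank one is governed by graph connectivity, and Bernstein (2017) characterized finite completability in rank two. Pimentel-Alarcón et al. (2016) studied deterministic sampling conditions in general rank. Comparing the numbers of equations and unknowns is not sufficient once the rank exceeds one (see Section 3).

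**Low-rank tensor completion** Ashraphijuo et al. (2017) studied sampling patterns for the Tucker model. Cruickshank et al. (2023) developed a rigidity theory for hypergraphs with a known polynomial measurement map, and gave packing and stress conditions that suffice for local and global uniqueness. Hamaguchi & Tanigawa (2024) treated uniformly random patterns. In our problem the measurement map is transcendental and is itself unknown.

**Deep factorization** For matrices whose columns lie on a nonlinear set, sampling conditions are known for unions of subspaces (Pimentel-Alarcón & Nowak, 2016) and, through a lifting, for algebraic varieties (Ongie et al., 2021). They use the nonlinearity of one mode only. De Handschutter et al. (2021) note that little is known about the identifiability of deep matrix factorization (DMF). Generic tanh networks are determined by their input-output maps (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021), and even by finitely many input-output pairs (Grohs & Trödler, 2026). Those results require the inputs. Results with hidden inputs, such as Khemakhem et al. (2020) and Kivva et al. (2022), use the entire output distribution and restrict the latent law.

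**Contributions of this paper** First, we find how many fully observed columns determine a one-mode nonlinear DMF. Second, we characterize local and global uniqueness for the two-mode model on spread patterns. Third, we extend the characterization to tensors of every order. Finally, we construct patterns within one entry of the dimension bound and locate the threshold for random patterns. The proofs combine a theorem of Ax (1971) with the sign and permutation symmetries of the model, which reduce a transcendental problem to a matching problem.

## 2 WHEN IS A NONLINEAR DMF UNIQUE?

We begin with the one-mode model of Fan & Cheng (2018).

**Assumption 1.** *$X=Af(Z)$, where $f$ is a network, $A\in\mathbb R^{h_{L+1}\times m}$, $Z\in\mathbb R^{d\times n}$, and $n\ge\max_{l\le L}h_l$.*

Some ambiguity cannot be avoided. Let $R_0$ be invertible and let $R_1,\dots,R_L$ be signed permutation matrices. The substitution
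$$Z\mapsto R_0Z,\qquad W_l\mapsto R_lW_lR_{l-1}^{-1}\tag{1}$$
changes $f(Z)$ into $R_Lf(Z)$, and $A$ can absorb $R_L$. We call parameters related in this way *equivalent*. When there are several networks, (1) is applied to each one and the core absorbs the matrices $R_L$.

A pattern $\Omega$ *identifies* a model if, for Lebesgue-almost every parameter $\theta$, every parameter $\theta'$ of the same architecture with the same entries on $\Omega$ is equivalent to $\theta$. The competitor $\theta'$ need not be generic. The pattern *locally identifies* the model if this holds for all $\theta'$ near $\theta$. It is *uniquely completable* if, for almost every $\theta$, every such $\theta'$ gives the same matrix or tensor as $\theta$.

For $1\le l\le L$, put
$$\Delta_l=\min(h_l,h_{l+1})\,(n-h_l)-d(n-d)-\sum_{t=1}^{l}h_th_{t-1}.\tag{2}$$

**Theorem 1.** *Under Assumption 1, the full matrix locally identifies the model if and only if $\Delta_l\ge0$ for all $l$. It identifies the model if $\Delta_l>0$ for all $l$.*

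When $h_{L+1}>d$, these inequalities hold for large $n$. A generic decoder and its inputs are then determined, up to (1), by finitely many outputs. The weights and inputs may follow any joint distribution with a density.

## 3 TWO-MODE NONLINEAR DEEP MATRIX COMPLETION

**Assumption 2.** *$X=f_1(Z^{(1)})^\top Qf_2(Z^{(2)})\in\mathbb R^{n_1\times n_2}$, where $f_j$ is a network with widths $d_j=h_0^{(j)},\dots,h_{L_j}^{(j)}=m_j$, and $m_1,m_2\ge d_1+d_2+3$.*

A set $T$ of slices carries $d(T)=\sum_jd_j|T\cap V_j|$ latent variables. After the freedom in $R_0$ is removed, the number $p$ of shared parameters and the total number $P$ are
$$p_j=\sum_{l=1}^{L_j}h_l^{(j)}h_{l-1}^{(j)}-d_j^2,\qquad M=\prod_jm_j,\qquad p=M+\sum_jp_j,\qquad P=d(V)+p.\tag{3}$$
We call $\Omega$ *spread* if
$$N(T)+\mu(T)>d(T)+p\qquad\text{for every }T\subseteq V.\tag{4}$$
For $T=V$ this says $|\Omega|>P$. For $T=\emptyset$ it asks for a matching of size $p+1$.

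There is a simple sufficient condition. If the inequalities $N(T)\ge d(T)$ all hold after some matching of size $p+1$ is deleted from $\Omega$, then $\Omega$ is spread, because each deleted position counts towards either $N(T)$ or $\mu(T)$.

**Theorem 2.** *Under Assumption 2, suppose that $\Omega$ is spread or contains a full $(p+1)\times(p+1)$ block.*

*(a) $\Omega$ locally identifies the model if and only if $N(T)\ge d(T)$ for all $T$.*

*(b) $\Omega$ is uniquely completable if and only if its bipartite graph is connected and $N(T)>d(T)$ for all nonempty $T$. In that case it identifies the model.*

The conditions in (a) and (b) are of Hall type and can be tested by maximum flow. They involve neither the depths nor the hidden widths.

The same rule fails for the linear model of rank $r\ge2$. Observe a large full block, a full $2r\times2r$ block on the remaining rows and columns, and one entry joining the two. This pattern is connected and has $N(T)>r|T|$ for all nonempty $T$. The factors of the second block can nevertheless be changed by an invertible $r\times r$ matrix, and the joining entry removes only one of these $r^2$ degrees of freedom. By Theorem 2, the same pattern identifies a nonlinear model with $d_1=d_2=r$ once the first block has side at least $p+1$.

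## 4 MULTI-MODE NONLINEAR DEEP TENSOR COMPLETION

**Assumption 3.** *$\mathcal X=\mathcal C\times_1f_1(Z^{(1)})^\top\cdots\times_kf_k(Z^{(k)})^\top$, where $k\ge2$, $\mathcal C\in\mathbb R^{m_1\times\dots\times m_k}$, $Z^{(j)}\in\mathbb R^{d_j\times n_j}$, and $f_j:\mathbb R^{d_j}\to\mathbb R^{m_j}$ is a network.*

We keep (3) and (4) and put $D=\sum_j(d_j+1)$. A set $T\subseteq V$ is *even* if every observed position lies in an even number of its slices. We call $\Omega$ *connected* if every even set is a union of whole modes. For $k=2$ this is graph connectivity, and in general it is a rank condition over $\mathbb F_2$.

**Theorem 3.** *Under Assumption 3, let $m_j>D$ for all $j$. Suppose that $\Omega$ is spread or contains a full block with $p+1$ slices in each mode.*

*(a) $\Omega$ locally identifies the model if and only if $N(T)\ge d(T)$ for all $T$.*

*(b) The following are equivalent:*

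- *(i) $\Omega$ identifies the model;*
- *(ii) $\Omega$ is uniquely completable;*
- *(iii) $\Omega$ is connected and $N(T)>d(T)$ for all nonempty $T$.*

Theorem 2 is the case $k=2$.

**Remark 1.** Some hypothesis such as (4) is needed, since the inequalities in (iii) do not account for the $p$ shared parameters. We do not claim that (4) itself is necessary. The spare entry required in (iii) is analogous to the redundancy condition of Hendrickson (1992) for global rigidity.

Fewer than $P$ entries cannot identify the model even locally. The next result comes within one entry of this bound.

**Corollary 1.** *Under Assumption 3, let $m_j>D$ and $n_j=n>p$ for all $j$. The diagonal with offset $c\in\mathbb Z_n^{k-1}$ is $\{(i,i+c_2,\dots,i+c_k):i\in\mathbb Z_n\}$. Observe $\sum_jd_j$ diagonals whose offsets include zero and the unit vectors, together with $p+1$ entries of one more diagonal. These $P+1$ entries identify the model.*

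For random patterns, the threshold depends only on the largest latent dimension.

**Corollary 2.** *Under Assumption 3, fix $k$ and $d_1,\dots,d_k$, and put $d=\max_jd_j$. Let $n_j=n\to\infty$, with $m_j>D$ and $p=o(n)$. Observe the positions independently with probability $\lambda/n^{k-1}$, where*
$$\lambda=\log n+d\log\log n+c_n.$$
*The probability that $\Omega$ identifies the model tends to $1$ if $c_n\to\infty$, and to $0$ if $c_n\to-\infty$.*

The ranks may grow polynomially in $n$ here, whereas a linear Tucker model needs at least as many entries in each slice as its rank in that mode. For fully observed tensors, much smaller sizes suffice.

**Theorem 4.** *Under Assumption 3, let $m_j\le\prod_{i\ne j}m_i$ and $n_j\ge\max_lh_l^{(j)}$ for all $j$. Define $\Delta_l^{(j)}$ by (2) for the network $f_j$, with $n=n_j$ and $h_{L+1}=\infty$. The full tensor locally identifies the model if and only if all $\Delta_l^{(j)}\ge0$. It identifies the model if all $\Delta_l^{(j)}>0$.*

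## 5 NUMERICAL EXAMPLES

We evaluate the formulas for the widths $(3,10,20)$ that Fan (2022) fits to synthetic data. Here $\Delta_1=7n-121$ and $\Delta_2=17n-621$. A generic fully observed factorization with side $n$ is therefore unique up to equivalence for $n\ge37$. For $20\le n\le36$ it has a continuum of inequivalent alternatives. Table 1 compares Corollary 1 with the dimension of the linear model of the same rank.

**Table 1:** Numbers of entries for $n=10^4$ and rank $20$ in each mode

| Order | $p$ | Sufficient for the deep model | Necessary for the linear model |
|---|---|---|---|
| 2 | 842 | 60,843 | 399,600 |
| 3 | 8,663 | 98,664 | 606,800 |

## 6 CONCLUSION

This paper has characterized the spread patterns that determine a generic multi-mode deep factorization. Nonlinearity in every mode removes the linear changes of basis that defeat counting in low-rank models. The results concern exact data and a known architecture, and they do not provide an efficient recovery algorithm. The proofs use the oddness of bias-free tanh networks. Biases, other activations, and stability under noise are left open.

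## A PROOFS OF THE THEOREMS

We treat all the models together. Assumption 1 is the case $k=1$, in which the slices are the columns, the core is $A$, and the observation at a slice is a whole column. There $P=d(n-d)+\sum_{l=1}^{L+1}h_lh_{l-1}$.

Using $R_0$, normalize the top $d_j\times d_j$ block of each $W_1^{(j)}$ to the identity. This is possible for almost every parameter, and each equivalence class contains finitely many normalized points. Write $\theta\in\mathbb R^P$ for the remaining coordinates and $F(\theta)$ for the observed entries. Let $r$ be the generic rank of $dF$. By the constant rank theorem, $\Omega$ locally identifies the model exactly when $r=P$. If $r<P$, almost every $\theta$ has a continuum of inequivalent competitors.

For a slice $v$, let $u_v^0=z_v$ be its latent vector, and put $x_v^l=W_lu_v^{l-1}$ and $u_v^l=\tanh x_v^l$. The mode index is suppressed, and $u_v$ denotes the last output. Thus $\mathcal X_\omega=\langle\mathcal C,t_\omega\rangle$, where $t_\omega=\bigotimes_ju_{\omega_j}$. Let $x$ be the list of all $H$ scalar preactivations, regarded as functions of $\theta$, and let $\Lambda$ be their $\mathbb Q$-span.

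We work in the fraction field $\mathbb M$ of the complex-valued real-analytic functions on a ball in $\mathbb R^P$. Transcendence degree over $\mathbb C$ is written $\operatorname{td}(\cdot)$, and relative transcendence degree is written $\operatorname{td}(\cdot\mid\cdot)$. For a $\mathbb Q$-subspace $\Gamma\subseteq\Lambda$, define
$$K_\Gamma=\mathbb C(F,\Gamma,\exp\Gamma),\qquad\delta(\Gamma)=\operatorname{td}K_\Gamma-\dim\Gamma.\tag{5}$$
Functions of this kind and their smallest minimizers come from Hrushovski (1993), Zilber (2005), and Kirby (2010).

**Lemma 1** (Ax, 1971, Theorem 3). *Let $\mathcal D$ be a set of derivations of a field of characteristic zero, with common kernel $\mathbb K$. Let $a_1,\dots,a_s$ be $\mathbb Q$-linearly independent modulo $\mathbb K$, and let $b_i\ne0$ satisfy $\partial b_i=b_i\partial a_i$ for all $\partial\in\mathcal D$. Then, for every finite family $\phi$ in the field,*
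$$\operatorname{td}(a,b,\phi\mid\mathbb K)\ge s+\operatorname{rank}(\partial a,\partial\phi)_{\partial\in\mathcal D}.$$

Ax states this for empty $\phi$. The general form follows by adjoining one element at a time, since an element that raises the rank is transcendental over the preceding field. Lemmas 2–6 are proved in Appendix B.

**Lemma 2.** *The preactivations are $\mathbb Q$-linearly independent modulo $\mathbb C$. The $P$ coordinates of $\theta$ and the $H$ neuron outputs are algebraically independent over $\mathbb C$.*

Call $\Gamma$ *layered* if there are sets $S_l^{(j)}\subseteq V_j$, $1\le l\le L_j$, such that $\Gamma$ is spanned by all coordinates of the vectors $x_v^l$ with $v\in S_l^{(j)}$.

**Lemma 3.** *We have $r=\min_\Gamma\delta(\Gamma)$. One minimizer is contained in all the others, and it is layered. If all positions are observed, each of its sets $S_l^{(j)}$ is $\emptyset$ or $V_j$.*

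**Lemma 4.** *Suppose that $\Lambda$ is the smallest minimizer, $\delta(\Lambda)=P$, $\Omega$ is connected, and $n_j\ge h_l^{(j)}+2$ for all $j$ and $l\le L_j$. Suppose also that, for any two slices, there are $M$ observed positions that avoid both and have linearly independent $t_\omega$. Then $\Omega$ identifies the model.*

For a layered $\Gamma$, put $S=\bigcup_jS_{L_j}^{(j)}$ and $S_0^{(j)}=\emptyset$, and define
$$\rho(S)=\operatorname{td}\big(F\mid (u_v)_{v\in S}\big),\qquad\tau_l^{(j)}=\operatorname{td}\big((x_v^l)_{v\in S_l^{(j)}}\mid(u_v^{l-1})_{v\in S_{l-1}^{(j)}}\big).$$

**Lemma 5.** *For layered $\Gamma$, we have $\delta(\Gamma)=\rho(S)+\sum_{j,l}\tau_l^{(j)}$. With $s_j=|S_{L_j}^{(j)}|$ and $c_j=|\bigcap_{l\ge1}S_l^{(j)}|$,*
$$\sum_l\tau_l^{(j)}\ge d_js_j+(s_j-c_j)+\min(p_j,c_j).\tag{6}$$

**Lemma 6.** *Let $k\ge2$, $m_j\ge D$ for all $j$, and $T=V\setminus S$. Then some $T'\subseteq T$ satisfies*
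$$\rho(S)\ge\min(M,\mu(T))+N(T')+d(T\setminus T')+|T\setminus T'|.$$

### A.1 Proof for Theorems 1 and 4

By Lemma 3, we need only consider subspaces in which each layer is entirely present or entirely absent.

Consider Theorem 1, and write $\tau_{L+1}=\rho$, regarding layer $L+1$ as present. If layer $1$ is present, then $\tau_1=d(n-d)+h_1d$. If layers $l$ and $l+1$ are both present, then $\tau_{l+1}=h_{l+1}h_l$. If layer $l+1$ is present and layer $l$ is absent, then $\tau_{l+1}$ is the dimension of the set of $h_{l+1}\times n$ matrices of rank at most $h_l$, namely
$$h_{l+1}h_l+\min(h_l,h_{l+1})(n-h_l).$$
Hence $\delta(\Lambda)=P$. If $l$ is the highest absent layer, then $\delta\ge P+\Delta_l$, with equality when all lower layers are absent too. Lemma 3 now gives the local statement.

If every $\Delta_l>0$, then $\Lambda$ is the smallest minimizer. Moreover, (2) gives $h_l(n-h_l)>h_l$, so $n\ge h_l+2$. Lemma 4 applies.

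In Theorem 4, a generic core has full multilinear rank. Given the factors of the modes contained in $S$, the tensor determines, and is determined by, the column spaces of the other factors and a core in normalized bases. Therefore
$$\rho(S)=M+\sum_{j:\,S\cap V_j=\emptyset}m_j(n_j-m_j).$$
The preceding computation applies to each mode separately and gives both statements. ∎

### A.2 Proof for Theorems 2 and 3

**Patterns with a block.** Suppose that $\Omega$ contains the stated block and that $N(T)\ge d(T)$ for all $T$. Given $T$, let $T_1$ consist of its slices that pass through the block. Since $p\ge D$, the number of block positions meeting $T_1$ is at least
$$(p+1)\max_j|T_1\cap V_j|\ge d(T_1)+|T_1|.$$
None of these positions meets $T\setminus T_1$, so $N(T)\ge d(T)+|T_1|$. Also $\mu(T)\ge p+1-|T_1|$. Thus $\Omega$ is spread. We may therefore use (4) whenever the inequalities in (a) hold.

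**Part (a).** The $d(T)$ columns of $dF$ belonging to the latent vectors of $T$ are supported on $N(T)$ rows. This proves necessity.

For sufficiency, let $\Gamma$ be layered, and take $T$ and $T'$ from Lemma 6. Put
$$a=N(T')-d(T')+|T\setminus T'|\ge0.$$
The right side of (6) is at least $d_js_j+\min(p_j,s_j)$, and $s_j\ge\mu(T)$. Also $\min(M,\mu)+\sum_j\min(p_j,\mu)\ge\min(p,\mu)$ for every $\mu\ge0$. Lemmas 5 and 6 therefore give
$$\delta(\Gamma)-P\ge a-\max(0,\,p-\mu(T)).\tag{7}$$
Deleting a slice removes at most one position from a matching, so $\mu(T')\le\mu(T)+|T\setminus T'|$. Applying (4) to $T'$ yields
$$a>p-\mu(T).\tag{8}$$
Hence $\delta(\Gamma)\ge P$, and $r=P$ by Lemma 3. This argument used only $m_j\ge D$.

**(iii) implies (i).** Let $\Gamma\ne\Lambda$ be layered. If $T\ne\emptyset$, then (iii) gives $a>0$, so $\delta(\Gamma)>P$ by (7) and (8).

If $T=\emptyset$, then $s_j=n_j\ge\mu(\emptyset)>p$ for all $j$, and $\rho(S)\ge M$. The right side of (6) is at least $d_jn_j+p_j$. It is strictly larger in a mode with $c_j<n_j$, and such a mode exists because $\Gamma\ne\Lambda$. Again $\delta(\Gamma)>P$.

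Thus $\Lambda$ is the smallest minimizer and $\delta(\Lambda)=r=P$. The number $p+1$ exceeds $M$ and every width by at least two. Any $M$ positions of a matching have independent $t_\omega$, since rank-one tensors span $\mathbb R^M$. A matching of size $p+1$ therefore supplies the remaining hypotheses of Lemma 4.

**(i) is equivalent to (ii).** Under either hypothesis of the theorem, $n_j>p\ge D$. The full pattern thus contains a block and satisfies (iii), so it identifies the model. For almost every $\theta$, a competitor consequently gives the same tensor exactly when it is equivalent to $\theta$.

**(i) implies (iii).** Suppose that an even set $T$ is not a union of modes. Negating $z_v$ for $v\in T$ preserves the observations and negates some other entry. That entry is almost surely nonzero, so (ii) fails.

By (a), it remains to exclude a nonempty $T$ with $N(T)=d(T)$. Fix $v\in T\cap V_j$. Let $J$ be the Jacobian determinant of the observed entries meeting $T$ with respect to the latent vectors of $T$. Since $\tanh'=1-\tanh^2$, it is a polynomial $J(W,u,\mathcal C)$ in the weights, the neuron outputs, and the core.

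Part (a) also applies when $m_j$ is replaced by $m_j-1\ge D$, because this decreases $p$. Hence $J$ is nonzero at some point where the last mode-$j$ slice of the core vanishes. It follows that
$$J\big(W,u,\ \mathcal C\times_j(\kappa^\top\kappa\, I-\kappa\kappa^\top)\big)\tag{9}$$
is a nonzero polynomial in $(W,u,\mathcal C,\kappa)$: take $\kappa$ to be the last unit vector.

Introduce one more latent vector $z_*$ in mode $j$, and substitute $\kappa=f_j(z_*)-f_j(z_v)$. By Lemma 2 for the model with this extra slice, (9) becomes a nonzero analytic function. Choose a point where it is nonzero and where $\|W_1^{(j)}z_*\|\ne\|W_1^{(j)}z_v\|$. Let $\theta_1$ be that point with the modified core in (9). Obtain $\theta_0$ from $\theta_1$ by replacing $z_v$ with $z_*$.

The modified core annihilates $\kappa$, so $\theta_0$ and $\theta_1$ give the same tensor. Since $J(\theta_1)\ne0$, the implicit function theorem gives each $\theta$ near $\theta_0$ a competitor near $\theta_1$. This competitor differs from $\theta$ only in the latent vectors of $T$ and has the same observations. The two are inequivalent, because $\|W_1^{(j)}z_v\|$ is invariant under (1). Thus (i) fails on an open set. ∎

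### A.3 Proof for Corollary 1

Let $N_0$ count positions on the complete diagonals only. Each slice contains $\sum_jd_j$ of them, so
$$N_0(T)\ge\Big(\sum_jd_j\Big)\max_j|T\cap V_j|\ge d(T).$$
The additional $p+1$ positions form a matching, so $\Omega$ is spread.

If $N_0(T)=d(T)$, then all $|T\cap V_j|$ are equal, and every position counted by $N_0(T)$ has all its slices in $T$. The zero and unit offsets then force $T=\emptyset$ or $T=V$. We have $N(V)>d(V)$, so the inequalities in (iii) hold.

For an even set $T$, comparing the zero offset with a unit offset shows that consecutive slices of any mode $j\ge2$ are both in $T$ or both outside it. The zero offset then gives the same conclusion for mode $1$. Thus $\Omega$ is connected, and Theorem 3 applies. ∎

### A.4 Proof for Corollary 2

Identification is monotone in $\Omega$, so we may assume $|c_n|\le\log\log n$.

Let $c_n\to-\infty$, and choose a mode with $d_j=d$. Its slices are sampled independently. Each has at most $d$ observations with probability at least $(1-o(1))e^{-c_n}/(d!\,n)$, so such a slice exists with probability tending to one. Even after all positions outside it are added, Theorem 3 shows that the pattern does not identify the model.

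Let $c_n\to\infty$. Sample in two independent rounds, with $\lambda-1$ and $1$ in place of $\lambda$. Their union is stochastically dominated by $\Omega$. For a nonempty $T$, put $t=|T|$, $t_j=|T\cap V_j|$, and $\eta_t=\max(1-t/n,1/k)$. The number of positions meeting $T$ is
$$n^k\Big(1-\prod_j(1-t_j/n)\Big)\ge n^{k-1}t\eta_t.$$
If all $t_j\le n/2$, the same lower bound holds for the number $\frac12n^k\big(1-\prod_j(1-2t_j/n)\big)$ of positions that meet $T$ an odd number of times.

Let $Y$ count the first-round observations in either family. Then
$$\Pr(Y\le dt)\le\lambda^{dt}\,\mathbb E\lambda^{-Y}\le\big(\lambda^de^{-(\lambda-2)\eta_t}\big)^t.$$
A union bound over $T$ gives at most
$$2\sum_{t\ge1}\Big(\frac{ekn}{t}\,\lambda^de^{-(\lambda-2)\eta_t}\Big)^t=o(1),$$
since the bracket is $O(e^{-c_n})$ for $t\le n/\lambda$ and $O(\lambda^{d+1}e^{-\lambda/k})$ otherwise. With high probability, the first round therefore satisfies the inequalities in (iii).

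Suppose that it is not connected. Complementing an even set within suitable modes gives a nonempty $T$, with all $t_j\le n/2$, that meets every observation with the same parity. Even parity has just been excluded. At least half of all positions have even parity, so odd parity has total probability at most $2^{kn}e^{-(\lambda-1)n/2}=o(1)$.

Finally, build a matching greedily from the second round by scanning $\lfloor n/2\rfloor$ slices of mode $1$. Each step succeeds with conditional probability at least $1-\exp(-2^{1-k})$, so the matching has linear size with high probability. The two rounds share $O(\lambda)$ positions in expectation. Since $p=o(n)$, there is a matching of size $p+1$ disjoint from the first round. The union is spread, and Theorem 3 applies. ∎

## B PROOFS OF THE LEMMAS

### B.1 Proof for Lemma 2

Assume inductively that $\theta$ and the outputs of the layers below $l$ are algebraically independent. The preactivations up to layer $l$, say $s$ in number, are nonzero polynomials in these variables. They have no constant terms, and no two share a monomial. They are therefore $\mathbb Q$-linearly independent modulo $\mathbb C$.

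Apply Lemma 1 with the derivations $\partial/\partial\theta_i$ and $\phi=\theta$. The resulting field has transcendence degree at least $s+P$. It is algebraic over the field generated by $\theta$ and the $s$ outputs, so these are algebraically independent. ∎

### B.2 Proof for Lemma 3

Lemma 1 with $\phi=F$ gives $\delta(\Gamma)\ge r$ for every $\Gamma$.

For the reverse inequality, let $\mathcal D$ consist of the $\mathbb M$-linear combinations of the $\partial/\partial\theta_i$ that annihilate $F$. This space has dimension $P-r$. Let $\mathbb K$ be its common kernel and put $\Gamma=\Lambda\cap\mathbb K$, so that $K_\Gamma\subseteq\mathbb K$. The field $K=\mathbb C(\theta,\exp\Lambda)$ contains $K_\Gamma$ and has transcendence degree $P+H$. Apply Lemma 1 to a basis of a complement of $\Gamma$, with $\phi=\theta$:
$$(H-\dim\Gamma)+(P-r)\le\operatorname{td}(K\mid\mathbb K)\le P+H-\operatorname{td}K_\Gamma.$$
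This says $\delta(\Gamma)\le r$.

The field $K_{\Gamma+\Gamma'}$ is the compositum of $K_\Gamma$ and $K_{\Gamma'}$, and both contain $K_{\Gamma\cap\Gamma'}$. Hence
$$\delta(\Gamma+\Gamma')+\delta(\Gamma\cap\Gamma')\le\delta(\Gamma)+\delta(\Gamma').$$
The minimizers are thus closed under intersection, and there is a smallest one, $\Gamma_*$.

All functions in (5) are invariant under $R_0$, so $\delta$ can also be computed on the unnormalized parameter space. There we may negate one latent vector, negate one neuron as in (1), or permute the neurons of one layer as in (1). Each operation preserves $\Lambda$ and changes each observed entry at most by a sign. It therefore preserves $\delta$ and maps $\Gamma_*$ to itself.

If $\gamma$ negates $z_v$, then $(1-\gamma)/2$ projects $\Lambda$ onto the span of the preactivations of slice $v$. If $\gamma$ negates a neuron, then $(1-\gamma)/2$ projects onto the span of the preactivations of that neuron. Composing these projections shows that $\Gamma_*$ is spanned by individual preactivations. The permutations then show that it is layered.

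When all positions are observed, permuting the slices of a mode also preserves $\delta$. This gives the last claim. ∎

### B.3 Proof for Lemma 4

**Step 1: reduction to an analytic competitor.** This step parallels an argument of Connelly (2005). By Lemma 3, the open set $\mathcal R$ on which $dF$ has rank $P$ has full measure. The set $F(\mathbb R^P\setminus\mathcal R)$ has zero $P$-dimensional Hausdorff measure, because $F$ is locally Lipschitz.

The same holds for the observations produced by parameters that cannot be normalized. For such a parameter, the first $d_j$ rows of some product $W_1^{(j)}Z^{(j)}$ are dependent. The product then lies in a proper subvariety of the irreducible variety of matrices of rank at most $d_j$. These observations therefore lie in finitely many analytic images of manifolds of dimension less than $P$.

Since $F$ is locally bi-Lipschitz on $\mathcal R$, for almost every $\theta$ all competitors can be normalized to points of $\mathcal R$.

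Cover $\mathcal R$ by countably many open sets $O$, on each of which some $P$ coordinates $F_O$ of $F$ form an analytic chart. A competitor in $O$ must equal
$$\Phi(\theta)=(F_O|_O)^{-1}(F_O(\theta)).$$
Cover the open domain of $\Phi$ by countably many balls. On each ball, $F\circ\Phi=F$ holds either identically or only on a null set. It suffices to treat a ball on which it holds identically, and to show that $\Phi(\theta)$ is equivalent to $\theta$ almost everywhere on that ball.

A prime will denote composition with $\Phi$. As $r=P$, the map $\Phi$ is a local diffeomorphism somewhere. Lemma 2 therefore holds for the primed functions too.

**Step 2: the preactivations have the same span.** Put $\Gamma=\Lambda\cap(\Lambda'+\mathbb C)$. The fields $K=\mathbb C(\theta,\exp\Lambda)$ and $K'=\mathbb C(\theta',\exp\Lambda')$ both contain $K_\Gamma$, and both have transcendence degree $P+H$. Modulo constants, $\Lambda+\Lambda'$ has dimension $2H-\dim\Gamma$. Lemma 1 gives
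$$2H-\dim\Gamma+P\le\operatorname{td}(KK')\le2(P+H)-\operatorname{td}K_\Gamma.$$
Thus $\delta(\Gamma)\le P$, which forces $\Gamma=\Lambda$. Consequently
$$x'=qx+c,\qquad q\in GL_H(\mathbb Q),\quad c\in\mathbb R^H.$$

Let $b$ be a common denominator of the entries of $q$, and put $y=\exp(2x/b)$. All outputs, primed or not, lie in $\mathbb C(y)$. By Lemma 2, the coordinates of $\theta$ and $y$ are algebraically independent. We may therefore identify $\mathbb C(y)$ with a field of meromorphic functions of a free variable $\xi\in\mathbb C^H$, through $y=\exp(2\xi/b)$. The outputs become $\tanh\xi$ and $\tanh\xi'$, where $\xi'=q\xi+c$. Write $\xi_v$ and $\xi'_v$ for the last-layer coordinates of slice $v$.

**Step 3: the last layers differ by a constant matrix.** We have $\langle\mathcal C,t_\omega\rangle=\langle\mathcal C',t'_\omega\rangle$ on $\Omega$. For $k=1$, use the first row of $A$ as $\mathcal C$. The entries of $\mathcal C$ are algebraically independent over $\mathbb C(y)$. Hence every $\mathbb C(y)$-linear relation among the $t'_\omega$ also holds among the $t_\omega$. Both families have rank $M$, so
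$$t'_\omega=Gt_\omega\quad(\omega\in\Omega)\qquad\text{for some }G\in GL_M(\mathbb C(y)).\tag{10}$$

Let $\partial=\partial/\partial\xi_\beta$. Choose a slice $v$ such that $\partial u_w=0$ for all $w\ne v$. For observed positions avoiding $v$, equation (10) gives
$$\partial t'_\omega=Bt'_\omega,\qquad B=(\partial G)G^{-1}.\tag{11}$$
Each scalar primed output satisfies $\partial u'_\alpha=q_{\alpha\beta}(1-u_\alpha'^{\,2})$.

Fix such a position $\omega$ and one of its slices $w$. There are $M$ positions with independent $t'$ that avoid both $v$ and $w$. Solving (11) at those positions expresses $B$ rationally in primed outputs of slices other than $w$. The right side of (11) at $\omega$ is thus linear in the independent variables $u'_w$. The quadratic terms on the left must vanish, so $q_{\alpha\beta}=0$ for every coordinate $\alpha$ of $u'_w$.

It follows that $\partial t'_\omega=0$ for all observed $\omega$ avoiding $v$. These $t'_\omega$ span, so $B=0$. Since $\beta$ was arbitrary, $G$ is constant.

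**Step 4: comparison of poles.** We use the poles of tanh, as Fefferman (1994) does. Let $\Pi=i\pi(\mathbb Z+\frac12)$, and fix $\omega\in\Omega$. One coordinate of (10) equates $\prod_j\tanh\xi'_{\omega_j,a_j}$ with a multilinear form in $\tanh\xi_{\omega_1},\dots,\tanh\xi_{\omega_k}$.

The poles of the product form exactly $k$ parallel classes of hyperplanes, $\xi'_{\omega_j,a_j}\in\Pi$, because $q$ is invertible. The poles of the form are the hyperplanes $\xi_\beta\in\Pi$ for the variables $\beta$ that occur in it. Thus exactly $k$ variables occur, one from each mode. Each $\xi'_{\omega_j,a_j}$ equals $q_0\xi_\beta+c_0$ for one of them, where $q_0\Pi+c_0=\Pi$. Since $q_0$ and $c_0$ are real, $c_0=0$ and $q_0=\pm1$.

This assignment of coordinates is injective, and it sends coordinates of different modes to different modes. Therefore
$$\xi'_{\omega_j}=R_{\omega,j}\,\xi_{\omega_{\sigma(j)}}$$
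for a permutation $\sigma$ of the modes and signed permutation matrices $R_{\omega,j}$. As $m_j\ge2$, the action of $G$ on rank-one tensors determines $\sigma$, and determines each $R_{\omega,j}$ up to sign. Apart from these signs, they do not depend on $\omega$.

Suppose that $\sigma(j)\ne j$. Then two observed positions share their slice in mode $j$ exactly when they share their slice in mode $\sigma(j)$. So $\{\omega_j,\omega_{\sigma(j)}\}$ is an even set, contrary to connectedness. Hence $\sigma$ is the identity.

Fix $\omega^0\in\Omega$. By connectedness every slice contains an observation, so $\xi'_v=\epsilon_vR_{\omega^0,j}\xi_v$ for all $v\in V_j$, with signs $\epsilon_v$. By (10), the set $\{v:\epsilon_v=-1\}$ is even, and hence is a union of modes. It avoids $\omega^0$, so it is empty. In each mode we have shown that $x_v'^{\,L}=R_Lx_v^L$ for a single signed permutation $R_L$.

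**Step 5: the remaining layers.** Suppose that $x_v'^{\,l}=R_lx_v^l$ for all $v\in V_j$, where $l\ge2$. Then
$$W_lu_v^{l-1}=R_l^{-1}W'_l\,u_v'^{\,l-1}\qquad(v\in V_j).$$
Apply Steps 3 and 4 to layer $l-1$, with $k=1$, all slices of $V_j$ observed, and the first row of $W_l$ as the core. Their hypotheses hold because $n_j\ge h_{l-1}+2$. We obtain $x_v'^{\,l-1}=R_{l-1}x_v^{l-1}$. The vectors $u_v^{l-1}$ span, so $W'_l=R_lW_lR_{l-1}^{-1}$.

At the first layer, $W_1'Z'=R_1W_1Z$. This matrix has rank $d_j$ almost everywhere, which supplies $R_0$. Finally, the $t_\omega$ span, so the cores correspond as well. ∎

### B.4 Proof for Lemma 5

The field $K_\Gamma$ is algebraic over the field generated by $F$ and the vectors $x_v^l,u_v^l$ with $v\in S_l^{(j)}$. Divide the independent variables of Lemma 2 into the following groups:

- $(W_1,Z)$, for each mode;
- $W_l$ and all the $u_v^{l-1}$, for each mode and each $l\ge2$;
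- the core and all last outputs.

Each generator depends on one group only, so the transcendence degrees of the groups add. The included outputs contribute exactly $\dim\Gamma$. Subtracting this number proves the formula for $\delta$.

Now fix a mode and drop its index. The normalization of $W_1$ gives
$$\tau_1=d|S_1|+(h_1-d)\min(|S_1|,d).$$
For $l\ge2$, the slices in $S_l\cap S_{l-1}$ reveal $W_l$ on the span of their inputs. Each other slice of $S_l$ contributes $\min(h_l,h_{l-1})\ge d+1$, even when $W_l$ is given. Hence
$$\tau_l\ge h_l\min(c,h_{l-1})+(d+1)|S_l\setminus S_{l-1}|.$$
Each of the $s-c$ slices in $S_L\setminus\bigcap_{l\ge1}S_l$ lies in $S_l\setminus S_{l-1}$ for some $l\ge2$. Summing gives
$$\sum_l\tau_l\ge ds+(s-c)+\Big[(h_1-d)\min(c,d)+\sum_{l\ge2}h_l\min(c,h_{l-1})\Big].$$
If one of the minima equals $c$, the bracket is at least $c$. Otherwise it equals $p_j$. ∎

### B.5 Proof for Lemma 6

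By Lemma 2, we may regard $\mathcal C$ and the $u_v$ as free variables. Then $\rho(S)$ is the generic rank of the Jacobian of $(\langle\mathcal C,t_\omega\rangle)_{\omega\in\Omega}$ with respect to $\mathcal C$ and $(u_v)_{v\in T}$. A largest matching that avoids $T$ gives $\min(M,\mu(T))$ independent rows, supported on the columns of the core.

Assign observed positions to slices of $T$ that contain them, using each position at most once and giving each slice of mode $j$ at most $d_j+1$ positions. By the deficiency form of Hall's theorem, the largest number that can be assigned is
$$\min_{T'\subseteq T}\big[N(T')+d(T\setminus T')+|T\setminus T'|\big].$$
It remains to prove that the assigned rows are independent on the columns of $(u_v)_{v\in T}$.

Suppose that a linear dependence among them has nonempty support $E$. Let $T_j$ be the set of slices in $T\cap V_j$ that meet $E$, and choose $j$ with $|T_j|$ largest. Then
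$$|E|\le\sum_i(d_i+1)|T_i|\le D|T_j|.$$
Slices of one mode are disjoint, so some $v\in T_j$ contains between $1$ and $D$ positions of $E$.

These positions use at most $D\le m_i$ slices of each other mode $i$, and the vectors $u_w$ of those slices are linearly independent. The products $\bigotimes_{i\ne j}u_{\omega_i}$ are therefore linearly independent. Since $D\le m_j$, the mode-$j$ unfolding of a generic core maps them to independent vectors. These vectors are exactly the parts of the corresponding rows in the columns of $u_v$, where all other rows of $E$ vanish. This contradicts the dependence. ∎
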